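# NONSUMMABLE ERRORS IN INFINITE PRODUCTS OF NORM-ONE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Salinas proved that cyclic products of norm-one projections in a uniformly convex Banach space converge strongly when their factors are perturbed by summable errors $\gamma_n$. We show that summability is necessary, even if the perturbed factors are linear norm-one projections and the space, which may depend on the errors, is also uniformly smooth. For such perturbations in $p$-uniformly smooth and $q$-uniformly convex spaces with $r=\min\{p,q'\}<2$, the best summability exponent is $r$. If, in addition, $p\ne q'$, $\sum\gamma_n^{\max\{p,q'\}}<\infty$ and $\gamma_n^r\,n\log n$ is eventually nondecreasing, then strong convergence is guaranteed in all these spaces if and only if $\sum(\gamma_n\,n\log n)^{-r'}=\infty$.

*2020 Mathematics Subject Classification.* 41A65, 46B20, 47H09, 47J25.

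*Key words and phrases.* Banach space, inexact orbit, infinite product, norm-one projection, uniform convexity, uniform smoothness.

## 1. Introduction

A common point of finitely many closed subspaces of a Hilbert space can be found by projecting onto them in turn. This solution of the linear feasibility problem is due to J. von Neumann [15] for two subspaces and to I. Halperin [11] in general. R. E. Bruck and S. Reich [7] proved that it also works for norm-one projections in uniformly convex Banach spaces.

Extending a Hilbert space theorem of E. Pustylnik and S. Reich [18], S. Reich and Z. Salinas [19, Theorem 4.1] showed that the projections need only be known approximately. Let $P_1,\dots,P_m$ be norm-one projections of a uniformly convex space $E$ onto subspaces $S_1,\dots,S_m$, and let the operators $A_n^{(k)}:E\to E$ satisfy

$$\|A_n^{(k)}x-P_kx\|\le\gamma_n\|x\|\quad\text{for all }x\in E.\tag{1.1}$$

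If $\sum\gamma_n<\infty$, then every sequence

$$x_{n+1}=A_n^{(m)}\cdots A_n^{(1)}x_n\tag{1.2}$$

converges strongly to a point of $S_1\cap\dots\cap S_m$. Theorems 4.2–4.5 of [19] treat convex combinations, uniformly smooth spaces and sunny nonexpansive retractions. All of them assume summable errors and rest on the theory of inexact orbits in [8].

For arbitrary operators the need for summability is clear: take $P_1=I$ and $A_n^{(1)}=(1+\gamma_n)I$. The question is different when the errors come from an imprecise knowledge of the subspaces, so that the $A_n^{(k)}$ are again norm-one projections. In Hilbert space, projections onto varying sets have been studied by C. A. De Bernardi and E. Miglierina [9, 10], under geometric conditions on the limit sets. In Banach spaces, C. Badea and Y. I. Lyubich [1] and C. Badea and D. Seifert [2] related the behavior of unperturbed products to the convexity and smoothness of the norm. We know of no earlier determination of the errors which such products tolerate.

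We first show that even for this restricted class of perturbations, the summability assumption in [19, Theorems 4.1–4.5] cannot be weakened. For every nonsummable sequence $(\gamma_n)$, we construct a divergent product in a uniformly convex and uniformly smooth space (Theorem 4.4).

This space has to depend on the sequence, because each space with both properties tolerates some nonsummable errors (Theorem 3.3). We then ask how large they can be. Suppose that $E$ is $p$-uniformly smooth and $q$-uniformly convex, and put $r=\min\{p,q'\}$, where the prime denotes the conjugate exponent. The condition $\sum\gamma_n^r<\infty$ is sufficient, and when $r<2$ an explicit renorming of $\ell_2$ shows that the exponent cannot be increased.

For $p\neq q'$ we find the exact boundary among the sequences with $\sum\gamma_n^{\max\{p,q'\}}<\infty$ for which $\gamma_n^r\,n\log n$ is eventually nondecreasing. Convergence is guaranteed in all these spaces precisely when

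$$\sum_{n\ge2}\frac1{(\gamma_n\,n\log n)^{r'}}=\infty\tag{1.3}$$

(Corollary 4.6). For instance, the errors given for large $n$ by

$$\gamma_n=\left(\frac{(\log\log n)^c}{n\log n}\right)^{1/r}\tag{1.4}$$

are always tolerated if and only if $c\le r-1$. All our results concern strong convergence.

Section 2 contains background material and the norms used in the examples. The sufficient conditions are proved in Section 3, and the examples which match them are constructed in Section 4.

## 2. Preliminaries

The scalars may be real or complex, and all spaces have real dimension at least two. A *norm-one projection* is a linear idempotent of norm at most one. The letter $C$ denotes a positive constant which may change from line to line.

### 2.1. Banach spaces

The moduli of convexity and smoothness of $E$ are

$$\delta_E(\varepsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\},$$

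$$\rho_E(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\}.$$

Let $1<p\le2\le q<\infty$. The space $E$ is *$p$-uniformly smooth* if $\rho_E(\tau)\le C\tau^p$, and *$q$-uniformly convex* if $\varepsilon^q\le C\delta_E(\varepsilon)$. If it has both properties, we call it a *$(p,q)$-space*.

We use the following facts from [14, Section 1.e]. First, $\rho_{E^{**}}=\rho_E$ and

$$\rho_{E^*}(\tau)=\sup\{\tau\varepsilon/2-\delta_E(\varepsilon):0\le\varepsilon\le2\}.\tag{2.1}$$

The dual of a $(p,q)$-space is a $(q',p')$-space. Next,

$$\rho_E(\lambda\tau)\le C\lambda^2\rho_E(\tau)\quad\text{for }\lambda\ge1.\tag{2.2}$$

Finally, by a theorem of Figiel and Pisier,

$$\rho_{L_2(E)}(\tau)\le C\rho_E(\tau)\quad\text{and}\quad\delta_E(\varepsilon/C)\le C\delta_{L_2(E)}(\varepsilon).\tag{2.3}$$

### 2.2. Admissible sequences

A sequence $(\gamma_n)$ of positive numbers is *admissible for $E$* if, for every $m$ and all norm-one projections $P_k$ and $A_n^{(k)}$ on $E$ satisfying (1.1), every sequence (1.2) converges strongly to a point of $S_1\cap\dots\cap S_m$. Here $S_k$ is the range of $P_k$. A positive sequence dominated by an admissible one is admissible.

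Given $r>1$, we write $\omega_n=\gamma_n^r\,n\log n$ for $n\ge2$. Since $r'/r=r'-1$, the terms of (1.3) are

$$\frac1{(\gamma_n\,n\log n)^{r'}}=\frac{\omega_n^{1-r'}}{n\log n}.\tag{2.4}$$

### 2.3. Plane norms

By a *plane norm* we mean a norm $\Phi$ on $\mathbb R^2$ with $\Phi(1,1)=1$ which is invariant under changes of sign and the interchange of the coordinates. Such a norm is nondecreasing in each variable on the positive quadrant, and $\Phi(x_1,x_2)\ge(|x_1|+|x_2|)/2$.

Let $(H,|\cdot|)$ be a separable infinite-dimensional Hilbert space. We denote by $X_\Phi$ the space $H\times H$ with the norm $\Phi(|\xi|,|\eta|)$. For $t\ge1$, put

$$\Phi_t(x_1,x_2)=(|u|^t+|v|^t)^{1/t},\quad\text{where }u=\frac{x_1+x_2}2,\quad v=\frac{x_1-x_2}2.$$

Let $X_t=X_{\Phi_t}$ and $E_t=\ell_2(X_t)$. These spaces are isomorphic to $\ell_2$.

**Lemma 2.1.** *For $1<t<\infty$, both $X_t$ and $E_t$ are $(\min\{t,2\},\max\{t,2\})$-spaces.*

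*Proof.* Any two vectors of $X_t$ lie in a product of two real planes of $H$. This product is isometric, as a real space, to $\mathbb C^2$ with the norm $\Phi_t(|z_1|,|z_2|)$. The real-linear map $\zeta\mapsto(z_1\zeta+z_2\bar\zeta)/2$ of $\mathbb C=\mathbb R^2$ has singular values $\frac12\big||z_1|\pm|z_2|\big|$, so $\Phi_t(|z_1|,|z_2|)$ is its Schatten $t$-norm. The Schatten $t$-class is a $(\min\{t,2\},\max\{t,2\})$-space [20, 4]. This proves the assertion for $X_t$, and (2.3) gives it for $E_t$. □

A *norming pair* for $\Phi$ consists of $b,\beta\in[0,\infty)^2$ such that $\Phi(b)=\beta\cdot b=1$ and $\beta\cdot x\le\Phi(x)$ for all $x$. In particular, $b_1+b_2\le2$ and $\beta_1+\beta_2\le1$. We define its *twist* and its *defect* by

$$\sigma=b_1\beta_2-b_2\beta_1,\qquad\kappa=\Big(1-\frac{b_1+b_2}2\Big)+(1-\beta_1-\beta_2).$$

Note that $|\sigma|\le2$. The *trivial pair* $b=(1,1)$, $\beta=(\frac12,\frac12)$ has $\sigma=\kappa=0$. Interchanging the coordinates preserves $\kappa$ and changes the sign of $\sigma$.

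**Lemma 2.2.**

(i) *Let $1<t<\infty$ and $t\ne2$. For every sufficiently small $\sigma>0$, the norm $\Phi_t$ has a norming pair with twist $\sigma$ and defect at most $C\sigma^{\max\{t,t'\}}$, where $C$ depends only on $t$.*

(ii) *For every $\varepsilon\in(0,1)$ and $\eta>0$, there is $t\in(1,2)$ such that $((1-\varepsilon)\Phi_2^2+\varepsilon\Phi_t^2)^{1/2}$ has a norming pair with twist at least $\varepsilon/3$ and defect at most $\eta$.*

*Proof.* Let $\Phi$ be one of these norms and let $0<s<1$. At the point $(u,v)=(1,s)$, denote the value of $\Phi$ by $\nu$ and the ratio $\partial_v\Phi/\partial_u\Phi$ by $s^*$. The formulas below show that $0<s^*<1$. Normalizing this point and taking the gradient there, we obtain the norming pair

$$b=\frac{(1+s,1-s)}\nu,\qquad\beta=\frac{\nu\,(1+s^*,1-s^*)}{2(1+ss^*)}.$$

The numbers $(b_1+b_2)/2$ and $\beta_1+\beta_2$ are at most one, and their product is $1/(1+ss^*)$. Hence

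$$\sigma=\frac{s-s^*}{1+ss^*}\quad\text{and}\quad\kappa\le2ss^*.$$

In case (i), $s^*=s^{t-1}$. Thus $\kappa\le2s^t$, while $|\sigma|$ is continuous in $s$ and asymptotic to $s^{\min\{1,t-1\}}$ as $s\to0$. The assertion follows.

In case (ii), take $s<1/2$ and define $t\in(1,2)$ by $s^{t-1}=1/2$. Then

$$s^*=\frac{(1-\varepsilon)s+\varepsilon h/2}{1-\varepsilon+\varepsilon h},\quad\text{where }h=(1+s^t)^{(2-t)/t}\ge1.$$

Therefore $\varepsilon/2\le s^*\le1/2$. For small $s$ we get $\kappa\le\eta$ and $|\sigma|\ge\varepsilon/3$. □

## 3. Exact and inexact orbits

In this section we compare two products of norm-one projections. The first lemma is a form of the standard estimate of a step by the loss of norm; compare [11, 1, 2].

**Lemma 3.1.** *Let $Q$ be a norm-one projection on $E$ and let $\|x\|\le1$. Then*

$$\tau\|x-Qx\|\le2(\|x\|-\|Qx\|)+2\rho_{E^*}(\tau)\quad\text{for all }\tau\ge0.$$

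*If $E$ is $q$-uniformly convex, then $\|x-Qx\|^q\le C(\|x\|-\|Qx\|)$.*

*Proof.* We may assume that $x\ne0$. Since $Q$ maps $(x+Qx)/2$ to $Qx$,

$$\|Qx\|\le\tfrac12\|x+Qx\|\le\|x\|\big(1-\delta_E(\|x-Qx\|/\|x\|)\big).$$

The two assertions follow from (2.1) and from the definition of $q$-uniform convexity, respectively. □

**Lemma 3.2.** *Let $P_i,Q_i$, $1\le i\le L$, be norm-one projections on $E$. Let $y\in E$ and $f\in E^*$ have norm at most one. Put $y_1=y$, $y_{i+1}=Q_iy_i$, $f_{L+1}=f$ and $f_i=P_i^*f_{i+1}$. Then*

$$|f(Q_L\cdots Q_1y-P_L\cdots P_1y)|\le\sum_{i=1}^L\|Q_i-P_i\|\big(\|y_i-y_{i+1}\|+\|f_i-f_{i+1}\|\big).$$

*Proof.* By telescoping, the left-hand side is $|\sum_if_{i+1}((Q_i-P_i)y_i)|$. Apply to each term the identity

$$Q-P=P(Q-P)(I-Q)+(I-P)(Q-P)Q,$$

which holds for any two idempotents. □

In the rest of this section, $P_k$ and $A_n^{(k)}$ are norm-one projections satisfying (1.1), and $(x_n)$ is given by (1.2) with $\|x_1\|\le1$. We write

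$$T=P_m\cdots P_1,\qquad T_n=A_n^{(m)}\cdots A_n^{(1)},\qquad T_{n,N}=T_{N-1}\cdots T_n.$$

If $E$ is uniformly convex, then for each $x$ the sequence $(T^jx)$ converges strongly to a point of $S=S_1\cap\dots\cap S_m$ [7, Theorem 2.1].

**Theorem 3.3.** *Suppose $E$ is uniformly convex and uniformly smooth. If*

$$\sum_{n}\big(\rho_E(\gamma_n)+\rho_{E^*}(\gamma_n)\big)<\infty,$$

*then $(\gamma_n)$ is admissible for $E$. In particular, some nonsummable sequence is admissible for $E$. If $E$ is a $(p,q)$-space, then it suffices that $\sum\gamma_n^{\min\{p,q'\}}<\infty$.*

*Proof.* Let $\psi=\rho_E+\rho_{E^*}$ and $\lambda\ge1$. Apply Lemma 3.2 to $T_{n,N}$ and $T^{N-n}$. Estimate each step in the $i$th cycle by Lemma 3.1, in $E$ or in $E^*$, with $\tau=\lambda\gamma_i$. The losses of norm along each of the two orbits add up to at most one. By (2.2),

$$\|T_{n,N}-T^{N-n}\|\le\frac2\lambda\Big(2+m\sum_{i\ge n}\psi(\lambda\gamma_i)\Big)\le\frac4\lambda+Cm\lambda\sum_{i\ge n}\psi(\gamma_i).$$

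Since $\lambda$ is arbitrary, $\varepsilon_n:=\sup_{N>n}\|T_{n,N}-T^{N-n}\|\to0$.

Let $z_n=\lim_jT^jx_n\in S$. Then $\limsup_N\|x_N-z_n\|\le\varepsilon_n$. Hence $(x_N)$ is a Cauchy sequence and its limit belongs to $S$. The remaining assertions hold because $\psi(\tau)=o(\tau)$ as $\tau\to0$, and $\psi(\tau)\le C(\tau^p+\tau^{q'})$ in a $(p,q)$-space. □

In Hilbert space the condition reduces to square summability, and we claim no novelty for that case. When $p\neq q'$, the periodicity of the exact product allows us to go further. The use of uniform convexity in the next proof follows an idea from the theory of odd nonexpansive operators [3].

**Theorem 3.4.** *Suppose $E$ is a $(p,q)$-space with $p\ne q'$. Put $r=\min\{p,q'\}$ and $\bar r=\max\{p,q'\}$. Assume that $\sum\gamma_n^{\bar r}<\infty$, that $\omega_n=\gamma_n^r\,n\log n$ is eventually nondecreasing, and that (1.3) holds. Then $(\gamma_n)$ is admissible for $E$.*

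*Proof.* The norms $\|x_n\|$ decrease to a limit $d$, and we may assume that $d>0$. Constants may depend on $E$, $m$ and $d$.

When a point of the unit ball passes through successive cycles, exact or perturbed, we denote by $s_i$ the sum of the lengths of its $m$ steps in the $i$th cycle. We define $s_i^*$ in the same way for a functional in the unit ball, which passes through the adjoint projections in reverse order. For all such orbits, Lemma 3.1 gives

$$\sum_is_i^q\le C\quad\text{and}\quad\sum_i(s_i^*)^{p'}\le C.\tag{3.1}$$

By Lemma 3.2, for $\|y\|,\|f\|\le1$,

$$|f(T_{n,N}y-T^{N-n}y)|\le\sum_{i=n}^{N-1}\gamma_i(s_i+s_i^*).\tag{3.2}$$

Here we may let $y$ follow the perturbed cycles and $f$ the exact ones, or the other way around.

Put $\eta_n=(\sum_{i\ge n}\gamma_i^{\bar r})^{1/\bar r}$. Fix integers $a>qp'$ and $D>aq$.

**Claim 1.** *There is an infinite set $\mathcal N\subset\mathbb N$ such that*

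$$\|T^{N^D-N}x_N\|\ge d-o(1)\quad\text{as }N\to\infty\text{ in }\mathcal N.$$

Let $N_k=2^{D^k}$, $I_k=[N_k,N_{k+1})\cap\mathbb N$ and $c_k=(\sum_{i\in I_k}\gamma_i^r)^{1/r}$. The sums of $1/(i\log i)$ over the sets $I_k$ are bounded. Since $(\omega_n)$ is eventually nondecreasing, $c_k^r\le C\omega_{N_{k+1}}$ for large $k$. For the same reason, (1.3) and (2.4) imply that $\sum_k\omega_{N_k}^{1-r'}=\infty$. Thus $\sum_kc_k^{-r'}=\infty$. Consequently,

$$\liminf_{k\to\infty}\sum_{i\in I_k}\gamma_iu_i=0\quad\text{for every nonnegative }(u_i)\in\ell_{r'}.\tag{3.3}$$

Indeed, otherwise Hölder's inequality would bound $\sum_{i\in I_k}u_i^{r'}$ from below by a fixed positive multiple of $c_k^{-r'}$ for all large $k$.

Suppose first that $r=q'$. Let $(s_i)$ correspond to the perturbed orbit $(x_i)$. By (3.1) and (3.2),

$$\|x_{N_{k+1}}-T^{N_{k+1}-N_k}x_{N_k}\|\le\sum_{i\in I_k}\gamma_is_i+C\eta_{N_k}.$$

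Since $(s_i)\in\ell_{r'}$, the claim follows from (3.3).

Suppose now that $r=p$. Let $g_M$ be a unit functional which norms $x_M$, and let $f_n$ be the weak* limit of $T_{n,M}^*g_M$ along a fixed free ultrafilter on the indices $M$. Then $\|f_n\|\le1$, $f_n=T_n^*f_{n+1}$ and $f_n(x_n)=d$. The sequence $(s_i^*)$ corresponding to $(f_i)$ belongs to $\ell_{r'}$, by (3.1) applied to finite parts of this orbit. Using the second form of (3.2), we obtain

$$|d-f_{N_{k+1}}(T^{N_{k+1}-N_k}x_{N_k})|\le\sum_{i\in I_k}\gamma_is_i^*+C\eta_{N_k}.$$

Again the claim follows from (3.3). From now on, $N\to\infty$ in $\mathcal N$.

**Claim 2.** *There are points $y_N$ such that*

$$\|y_N\|\le\|x_N\|,\qquad\max_k\|y_N-P_ky_N\|\le CN^{-a/q},\qquad\|x_N-y_N\|\to0.$$

By (3.1), one of the first $N^a$ cycles of the exact orbit of $x_N$ has length at most $CN^{-a/q}$. Let $y_N=T^jx_N$, where $0\le j<N^a$, be its initial point. This cycle visits every $S_k$, and $\|y-P_ky\|\le2\operatorname{dist}(y,S_k)$. This gives the first two properties.

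Put $M=N^D-N$. The numbers $\|T^{i+1}x_N-T^ix_N\|$ are nonincreasing in $i$, so by (3.1) they are at most $CM^{-1/q}$ for $i\ge M$. Hence

$$\|T^M(x_N-y_N)\|\le CN^aM^{-1/q}\to0.$$

By Claim 1,

$$\|x_N+y_N\|\ge\|T^M(x_N+y_N)\|\ge2d-o(1).$$

Uniform convexity now gives $\|x_N-y_N\|\to0$.

**Claim 3.** *Let $g$ be a unit functional which norms $y=y_N$. For each fixed $n$,*

$$|g(y-T_{n,N}y)|\le C\eta_n+o(1).$$

Since $\|y_N\|\to d$, Claim 2 implies that $\|P_k^*g\|\ge1-CN^{-a/q}$ for large $N$. Lemma 3.1, applied in $E^*$, yields $\|g-P_k^*g\|\le CN^{-a/(qp')}$. Thus every factor $Q$ of $T_i$ satisfies

$$\|y-Qy\|\le\gamma_i+o(1/N)\quad\text{and}\quad\|g-Q^*g\|\le\gamma_i+o(1/N),$$

uniformly in $i$. If $Q_1,\dots,Q_L$ are the factors of $T_{n,N}$ in the order of their application, then

$$g(y-T_{n,N}y)=\sum_lg\big((I-Q_l)^2Q_{l-1}\cdots Q_1y\big)=\sum_lg\big(Q_L\cdots Q_{l+1}(I-Q_l)^2y\big).$$

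Let $s_i$ and $s_i^*$ now correspond to the perturbed orbits of $y$ and $g$. They are at most $2m$. The two expansions therefore bound $|g(y-T_{n,N}y)|$ by

$$\sum_{i=n}^{N-1}\gamma_is_i+o(1)\quad\text{and by}\quad\sum_{i=n}^{N-1}\gamma_is_i^*+o(1).$$

Use the first bound if $\bar r=q'$ and the second if $\bar r=p$. Hölder's inequality and (3.1) prove the claim.

Claims 2 and 3 show that

$$\|x_n+y_N\|\ge|g(x_N)+g(T_{n,N}y_N)|\ge2d-C\eta_n-o(1).$$

We also have $\|y_N\|\le\|x_n\|$ for $N\ge n$, and $\|x_n\|\to d$. By uniform convexity, $\limsup_N\|x_n-y_N\|\to0$ as $n\to\infty$. Hence $(x_n)$ is a Cauchy sequence. Finally, $\|x_n-P_kx_n\|\le2s_n+\gamma_n\to0$, where $(s_n)$ corresponds to $(x_n)$. So the limit belongs to $S$. □

**Remark 3.5.** Theorems 3.3 and 3.4 also hold for the iteration $x_{n+1}=\sum_ka_kA_n^{(k)}x_n$, where $a_k>0$ and $\sum a_k=1$. Following G. Pierra [17], give $E^m$ the norm $(\sum a_k\|y_k\|^2)^{1/2}$. By (2.3), applied to $E$ and $E^*$, this space inherits the hypotheses. It remains to alternate $A_n^{(1)}\oplus\dots\oplus A_n^{(m)}$ with the norm-one projection which replaces each coordinate by $\sum a_ky_k$.

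## 4. Divergent products

Our examples turn a vector through a right angle infinitely many times with a small total loss of norm. This plan is familiar from the work of H. Hundal [12], A. Paszkiewicz [16], and E. Kopecká and V. Müller [13]. The turning is produced by a Banach space version of the geometric phase of Pancharatnam and Berry [6]. For orthogonal projections that phase is of second order in the size of the loop. A norming pair with nonzero twist makes it of first order in the perturbation.

**Example 4.1.** Give $\mathbb C^2$ the uniformly convex norm $\Phi(|z_1|,|z_2|)$, where $\Phi^2=(\Phi_1^2+\Phi_2^2)/2=u^2+|uv|+v^2$. Then $b=(1,1)$ and $\beta=(\frac14,\frac34)$ form a norming pair. Hence

$$Pz=\tfrac12(z_1+z_2)(1,1),\qquad Q_\theta z=\big(\tfrac14e^{-i\theta}z_1+\tfrac34e^{i\theta}z_2\big)(e^{i\theta},e^{-i\theta})$$

are norm-one projections, and $\|Q_\theta-Q_0\|\le2|\theta|$. The operator $PQ_\theta$ multiplies $(1,1)$ by

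$$\cos\theta\,\big(\cos\theta+\tfrac i2\sin\theta\big)=\exp\big(i\theta/2+O(\theta^2)\big).$$

So the products of the operators $PQ_{\theta_n}$ diverge whenever $0<\theta_n<1$, $\sum\theta_n=\infty$ and $\sum\theta_n^2<\infty$.

This norm is not smooth, and the pair has zero defect. In the spaces below the defects are positive, so the vector must keep moving to parts of the space where they are smaller.

### 4.1. The construction

Consider a countable family of *blocks*. The block $i$ consists of a plane norm $\Phi^i$, a norming pair $(b^i,\beta^i)$ with twist $\sigma_i$ and defect $\kappa_i$, and a bounded operator $B_i$ on $H$. We assume that $\sum_iB_i^*B_i=I$ in the strong operator topology.

Let $E$ be the $\ell_2$-sum of the spaces $X_{\Phi^i}$. Let $J$ be the isometry of $E$ which interchanges the two components in each block. Then $P=(I+J)/2$ is a norm-one projection. Define

$$Vw=(B_iw,B_iw)_i,\qquad V_0w=(b^i_1B_iw,\,b^i_2B_iw)_i,$$

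$$W_0\big((\xi_i,\eta_i)_i\big)=\sum_iB_i^*(\beta^i_1\xi_i+\beta^i_2\eta_i).$$

Both $V$ and $V_0$ are isometries of $H$ into $E$. We have $|\beta^i_1\xi+\beta^i_2\eta|\le\Phi^i(|\xi|,|\eta|)$, and $(h_i)\mapsto\sum B_i^*h_i$ is the adjoint of an isometry. Hence $\|W_0\|\le1$. Moreover, $W_0V_0=I$.

Let $G=(G_i)$ be a family of skew-adjoint, possibly unbounded operators on $H$. Denote by $U_G$ the surjective isometry of $E$ which acts in the block $i$ by

$$(\xi,\eta)\mapsto\big(e^{b^i_2G_i}\xi,\ e^{-b^i_1G_i}\eta\big).$$

Put $V_G=U_GV_0$ and $W_G=W_0U_G^{-1}$. Then $Q_G=V_GW_G$ is a norm-one projection.

Suppose that $G'$ differs from $G$ in a single block $i$, where $G_i=0$ and $\|G_i'\|\le\theta$. Since $b_1^i,b_2^i\le2$, both $U_{G'}-U_G$ and $U_{G'}^{-1}-U_G^{-1}$ have norm at most $2\theta$. Thus

$$\|Q_{G'}-Q_G\|\le4\theta.\tag{4.1}$$

If only finitely many of the vectors $B_iw$ are nonzero, and each belongs to the domain of $G_i^2$, we put

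$$K_Gw=\sum_i\sigma_iB_i^*G_iB_iw,\qquad\mathcal E_G(w)=\sum_i\big(\kappa_i|B_iw|+|G_i^2B_iw|\big).$$

**Lemma 4.2.** *Let $G(n)$, $n\in\mathbb N$, be families as above, and let $(w_n)\subset H$ have an orthonormal subsequence. Suppose that the numbers*

$$d_n=\mathcal E_{G(n)}(w_n)+\mathcal E_{G(n)}(w_{n+1})+|w_{n+1}-w_n-K_{G(n)}w_n|$$

*are defined and that $\sum d_n\le1/4$. Then the sequence given by $x_1=Vw_1$ and $x_{n+1}=PQ_{G(n)}x_n$ does not converge strongly.*

*Proof.* Fix $G$ and $w$ for which $\mathcal E_G(w)$ is defined, and put $h=B_iw$. Taylor's formula gives

$$|e^{uG_i}h-h-uG_ih|\le2|G_i^2h|\quad\text{for }|u|\le2.$$

Omitting the superscript $i$, we deduce that

$$\big|\tfrac12(b_1e^{b_2G_i}h+b_2e^{-b_1G_i}h)-h\big|\le\kappa_i|h|+2|G_i^2h|,$$

because the first order terms cancel, and that

$$\big|\beta_1e^{-b_2G_i}h+\beta_2e^{b_1G_i}h-h-\sigma_iG_ih\big|\le\kappa_i|h|+2|G_i^2h|.$$

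Summing over the blocks, we get

$$\|PV_Gw-Vw\|\le2\mathcal E_G(w),\qquad|W_GVw-w-K_Gw|\le2\mathcal E_G(w).$$

With $G=G(n)$, it follows that

$$\|PQ_GVw_n-Vw_{n+1}\|\le|W_GVw_n-w_{n+1}|+\|PV_Gw_{n+1}-Vw_{n+1}\|\le2d_n.$$

Since $\|PQ_G\|\le1$, induction gives $\|x_n-Vw_n\|\le1/2$ for all $n$. Thus infinitely many of the points $x_n$ are at mutual distances at least $\sqrt2-1$. □

**Remark 4.3.** On the range of $P$ we have $PA=\frac12(A+JAJ)$ for every operator $A$. So the sequence in Lemma 4.2 is also generated by the averages of the norm-one projections $Q_{G(n)}$ and $JQ_{G(n)}J$. Both theorems below therefore apply to convex combinations as well. This use of a reflection comes from [5].

### 4.2. The nonsummable case

**Theorem 4.4.** *Suppose $\gamma_n>0$ and $\sum\gamma_n=\infty$. Then there exist a $2$-uniformly convex and uniformly smooth Banach space $E$ isomorphic to $\ell_2$, norm-one projections $P,Q,A_1,A_2,\dots$ on $E$, and a point $x\in E$ such that*

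$$\|A_n-Q\|\le\gamma_n\quad\text{for all }n,$$

*but the sequence $(PA_n)\cdots(PA_1)x$ does not converge strongly.*

*Proof.* Let $M\ge4$ be a large number. We may assume that $\gamma_n\le1$. Put

$$\theta_n=\frac{\gamma_n}{M+\gamma_1+\dots+\gamma_n}.$$

Then $4\theta_n\le\gamma_n$. The Abel–Dini theorem gives $\sum\theta_n=\infty$, and comparison with a telescoping series gives $\sum\theta_n^2\le1/M$.

Let $\varepsilon_k=2^{-k}$. Choose $1=n_1<n_2<\cdots$ so that the intervals $I_k=[n_k,n_{k+1})$ satisfy $\varepsilon_k\sum_{n\in I_k}\theta_n\ge3\pi$. By Lemma 2.2(ii), for each $k\ge1$ there is $t_k\in(1,2)$ such that

$$\Phi^k=\big((1-\varepsilon_k)\Phi_2^2+\varepsilon_k\Phi_{t_k}^2\big)^{1/2}$$

has a norming pair with

$$\sigma_k\ge\varepsilon_k/3\quad\text{and}\quad n_{k+2}\,\kappa_k\le2^{-k}/M.$$

After decreasing the numbers $\theta_n$, we may assume that $\sigma_k\sum_{n\in I_k}\theta_n=\pi$. For $k=0$, take the norm $\Phi_2$ and the trivial pair.

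Let $(e_k)_{k\ge1}$ be an orthonormal basis of $H$, and put $e_0=0$. For $k\ge0$, let $\sqrt2B_k$ be the orthogonal projection onto the span of $e_k$ and $e_{k+1}$. Then $\sum B_k^*B_k=I$, so these blocks define $E$ and $P$. Let $Q$ be the projection associated with the zero family.

For $k\ge1$, let $R_k$ map $e_k$ to $e_{k+1}$, map $e_{k+1}$ to $-e_k$, and vanish on the other basis vectors. For $n\in I_k$, let $G(n)$ equal $\theta_nR_k$ in the block $k$ and zero elsewhere. By (4.1), $A_n=Q_{G(n)}$ satisfies $\|A_n-Q\|\le\gamma_n$.

For $n_k\le n\le n_{k+1}$, define

$$w_n=\cos\varphi_n\,e_k+\sin\varphi_n\,e_{k+1},\quad\text{where }\varphi_n=\frac{\sigma_k}2\sum_{n_k\le l<n}\theta_l.$$

The definitions of $w_n$ agree at the endpoints, and $w_{n_k}=e_k$. For $n\in I_k$ we have $K_{G(n)}w_n=\frac12\sigma_k\theta_nR_kw_n$. Only $B_{k-1}$, $B_k$ and $B_{k+1}$ can be nonzero at $w_n$ or $w_{n+1}$. Hence

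$$d_n\le3\theta_n^2+2(\kappa_{k-1}+\kappa_k+\kappa_{k+1}).$$

Each $\kappa_k$ occurs here only for $n<n_{k+2}$, so $\sum d_n\le5/M$. For $M\ge20$, Lemma 4.2 gives the divergence.

It remains to check the geometry of $E$. The norms $\Phi^k$ lie between $\Phi_2$ and $\sqrt2\,\Phi_2$, so $E$ is isomorphic to $\ell_2$. For $y=(y_k)\in E$ we can write

$$\|y\|^2=\|y\|_0^2+\sum_{k\ge1}2^{-k}\|y_k\|_{X_{t_k}}^2,$$

where $\|\cdot\|_0$ is a Hilbert norm with $\|y\|_0^2\ge\|y\|^2/3$. Put $\Delta(y,z)=\|y+z\|^2+\|y-z\|^2-2\|y\|^2$. Then $\Delta(y,z)\ge\frac23\|z\|^2$, so $E$ is $2$-uniformly convex.

If $\|y\|=1$ and $\|z\|=\tau\le1$, then

$$\Delta(y,z)\le2\tau^2+\sum_{k\ge1}2^{-k}\Delta_k(\tau).$$

Here $\Delta_k(\tau)$ is the supremum of the corresponding second difference in $X_{t_k}$, over points of norm at most $\sqrt2$ and increments of norm at most $\sqrt2\tau$. The triangle inequality gives $\Delta_k(\tau)\le12\tau$, and Lemma 2.1 gives $\Delta_k(\tau)=o(\tau)$ for each $k$. By dominated convergence, $\rho_E(\tau)=o(\tau)$. □

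Together with [19, Theorem 4.1], this shows that a sequence is admissible for all uniformly convex and uniformly smooth spaces if and only if it is summable.

The same example applies to Theorems 4.2–4.5 of [19]. Indeed, $E$ may be taken complex, norm-one projections are sunny nonexpansive retractions onto symmetric sets, and Remark 4.3 covers convex combinations. For the scheme of [19, Theorem 4.3], take equal weights and the three operators $A_n$, $I$ and $JA_nJ$.

### 4.3. The power type case

In $E_t$ the defect of a block is tied to its twist. To use the errors efficiently, each quarter turn must be spread over many dyadic intervals of time, with a different twist in each of them. We arrange for the *unperturbed* product to translate a function along the real line. The position of this function then selects the required twist.

**Theorem 4.5.** *Let $1<r<2$ and $t\in\{r,r'\}$. Suppose that $\gamma_n>0$, that $\omega_n=\gamma_n^r\,n\log n$ is eventually nondecreasing, and that*

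$$\sum_{n\ge2}(\gamma_n\,n\log n)^{-r'}<\infty.$$

*Then there exist norm-one projections $P,Q,A_1,A_2,\dots$ on $E_t$ and a point $x\in E_t$ such that $\|A_n-Q\|\le\gamma_n$ for all $n$, but the sequence $(PA_n)\cdots(PA_1)x$ does not converge strongly.*

*Proof.* Write $q=r'>2$. By (2.4), replacing $\omega_n$ with $\min\{\omega_n,\log n\}$ preserves the hypotheses. So we may assume that $\gamma_n\le n^{-1/r}$ for $n\ge2$.

*The parameters.* Put $\mu=2q/(q+2)\in(1,2)$, and fix $\lambda>1$ with $\lambda^2<\mu$. Let $j_0$ be a large integer, and define

$$j_{k+1}=\lfloor\lambda j_k\rfloor,\qquad m_k=j_{k+1}-j_k,\qquad n_k=2^{j_k},\qquad L_{k+1}=n_k/2\qquad(k\ge0).$$

The constants below do not depend on $j_0$. For large $j_0$, the sequence $(\omega_n)_{n\ge n_0}$ is nondecreasing, $j_{k+1}\le Cm_k$, and the sum of $1/(n\log n)$ over $n_{k-1}<n\le n_k$ is at least $\frac12\log\lambda$. Hence

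$$\sum_{k\ge1}\omega_{n_k}^{1-q}\le C\sum_{n>n_0}\frac{\omega_n^{1-q}}{n\log n}\to0\quad\text{as }j_0\to\infty.\tag{4.2}$$

Since $n_{k+1}\le n_{k-1}^{\lambda^2}$, we also have

$$\sum_{k\ge1}n_{k+1}L_k^{-\mu}\le C\sum_{k\ge0}n_k^{\lambda^2-\mu}\to0\quad\text{as }j_0\to\infty.\tag{4.3}$$

For $k\ge1$ and $j_k\le j<j_{k+1}$, put

$$\vartheta_j=\frac14\Big(\frac{\omega_{n_k}}{2^{j+1}j_{k+1}}\Big)^{1/r},\qquad\tau_j=\frac{2\pi}{m_k2^j\vartheta_j}.$$

Using $q/r=q-1$, we find that

$$2^j\tau_j^q\le Cm_k^{-q}j_{k+1}^{q-1}\omega_{n_k}^{1-q}\le Cm_k^{-1}\omega_{n_k}^{1-q}.$$

Therefore, by (4.2),

$$\sum_{j\ge j_1}2^j\tau_j^q\to0\quad\text{as }j_0\to\infty.\tag{4.4}$$

In particular, the numbers $\tau_j$ are uniformly small when $j_0$ is large.

Let $j(n)=\lfloor\log_2n\rfloor$. Call $n$ *active* if $n\ge n_1$ and $n<\frac32\,2^{j(n)}$. Put $\theta_n=\vartheta_{j(n)}$ for active $n$, and $\theta_n=0$ otherwise. If $n_k\le n<n_{k+1}$, then $n\log n\le2^{j(n)+1}j_{k+1}$. Thus $4\theta_n\le\gamma_n$, and

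$$\sum_n\theta_n^2\le\sum_{n\ge n_1}n^{-2/r}\to0\quad\text{as }j_0\to\infty.\tag{4.5}$$

For each $j\ge j_1$ there are $2^{j-1}$ active integers with $j(n)=j$. Consequently,

$$\sum_{n_k\le n<n_{k+1}}\tfrac12\tau_{j(n)}\theta_n=\frac\pi2\quad\text{for every }k\ge1.\tag{4.6}$$

*The blocks.* Let $H=L_2(\mathbb R;\ell_2)$. Denote by $\partial$ the skew-adjoint operator of differentiation on $H$, and by $\Pi_k$ the projection onto the $k$th coordinate of $\ell_2$. All blocks have the norm $\Phi_t$, so that $E=E_t$. They are of three kinds.

(a) For each $k\ge1$, there is a block with operator $\Pi_k/\sqrt2$, twist $\sigma_k=L_k^{-2/(q+2)}$ and defect at most $C\sigma_k^q$.

(b) For each $j\ge j_1$, there is a block whose operator is multiplication by $\mathbf 1_{[2^j,2^{j+1})}/\sqrt2$, with twist $\tau_j$ and defect at most $C\tau_j^q$.

(c) There is one block with the trivial pair, whose operator is multiplication by $\mathbf 1_{(-\infty,n_1)}/\sqrt2$.

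For large $j_0$, these pairs exist by Lemma 2.2(i). The blocks (a) contribute $I/2$ to $\sum B_i^*B_i$, and the remaining blocks contribute the other half.

Let $G$ equal $-(2/\sigma_k)\partial$ in the $k$th block of kind (a), and zero in the blocks of kinds (b) and (c). Put $Q=Q_G$. Note that $K_Gw=-\partial w$ whenever $K_Gw$ is defined.

*The perturbations.* Fix a smooth real function $g$ supported in $[0,1]$ with $\int g^2=1$, and let $(e_k)$ be the standard basis of $\ell_2$. For $u\in\mathbb R$, define the unit vector $\psi_k(u)\in H$ by

$$\psi_k(u)(y)=L_k^{-1/2}g\big((y-u)/L_k\big)e_k.$$

It is supported in $[u,u+L_k]$, and

$$\frac d{du}\psi_k(u)=-\partial\psi_k(u),\qquad|\partial^l\psi_k(u)|\le CL_k^{-l}\quad(l=1,2).\tag{4.7}$$

Let $k\ge1$ and $n_k\le n<n_{k+1}$. Let $R_n$ map $\psi_k(n)$ to $\psi_{k+1}(n)$, map $\psi_{k+1}(n)$ to $-\psi_k(n)$, and vanish on the orthogonal complement of these two vectors. Obtain $G(n)$ from $G$ by placing $\theta_nR_n$ in the block of kind (b) with index $j(n)$. For $n<n_1$, let $G(n)=G$. By (4.1), the projections $A_n=Q_{G(n)}$ satisfy $\|A_n-Q\|\le\gamma_n$.

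*The orbit.* Put $w_n=\psi_1(n)$ for $n\le n_1$. For $k\ge1$ and $n_k\le n\le n_{k+1}$, put

$$w_n=\cos\varphi_n\,\psi_k(n)+\sin\varphi_n\,\psi_{k+1}(n),\quad\text{where }\varphi_n=\sum_{n_k\le l<n}\tfrac12\tau_{j(l)}\theta_l.$$

By (4.6), the definitions of $w_n$ agree at the endpoints. The vectors $w_{n_k}=\psi_k(n_k)$ are orthonormal.

We now estimate the numbers $d_n$ of Lemma 4.2. Let $n_k\le n<n_{k+1}$ with $k\ge1$, and write $j=j(n)$ and $\alpha=\frac12\tau_j\theta_n\le\theta_n$.

If $n$ is active, then $\psi_k(n)$ and $\psi_{k+1}(n)$ are supported in $[2^j,2^{j+1})$, because $L_k\le L_{k+1}\le2^{j-1}$. If $n$ is not active, then $\theta_n=0$. In both cases,

$$K_{G(n)}w_n=-\partial w_n+\alpha R_nw_n.$$

This is the derivative at zero of the curve

$$z(u)=\cos(\varphi_n+\alpha u)\,\psi_k(n+u)+\sin(\varphi_n+\alpha u)\,\psi_{k+1}(n+u),$$

which joins $z(0)=w_n$ to $z(1)=w_{n+1}$. By (4.7), $|z''|\le C(\theta_n^2+L_k^{-2})$. Hence

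$$|w_{n+1}-w_n-K_{G(n)}w_n|\le C(\theta_n^2+L_k^{-2}).$$

Next, let $w$ be $w_n$ or $w_{n+1}$. Only two blocks of kind (a) contribute to $\mathcal E_{G(n)}(w)$. By (4.7) and the choice of their twists, their contribution is at most

$$C\sum_{i=k}^{k+1}\big(\sigma_i^q+\sigma_i^{-2}L_i^{-2}\big)\le CL_k^{-\mu}.$$

The support of $w$ lies in $[2^j,2^{j+2})$, so the other blocks contribute at most $C(\tau_j^q+\tau_{j+1}^q)+\theta_n^2$. Altogether,

$$d_n\le C\big(L_k^{-\mu}+\tau_j^q+\tau_{j+1}^q+\theta_n^2\big).$$

For $n<n_1$, the supports of $w_n$ and $w_{n+1}$ lie in $(-\infty,2n_1)$, and the same estimates give $d_n\le C(L_1^{-\mu}+\tau_{j_1}^q)$. Summing over $n$, we obtain

$$\sum_nd_n\le C\Big(\sum_{k\ge1}n_{k+1}L_k^{-\mu}+\sum_{j\ge j_1}2^j\tau_j^q+\sum_n\theta_n^2\Big).$$

By (4.3)–(4.5), this is at most $1/4$ when $j_0$ is large enough. The result now follows from Lemma 4.2. □

Combining this example with the results of Section 3, we obtain the sharp statements announced in the Introduction.

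**Corollary 4.6.** *Let $1<p\le2\le q<\infty$, and suppose that $r=\min\{p,q'\}<2$.*

(i) *Let $1\le s<\infty$. Every positive sequence in $\ell_s$ is admissible for every $(p,q)$-space if and only if $s\le r$.*

(ii) *Suppose, in addition, that $p\ne q'$, that $\sum\gamma_n^{\max\{p,q'\}}<\infty$, and that $\gamma_n^r\,n\log n$ is eventually nondecreasing. Then $(\gamma_n)$ is admissible for every $(p,q)$-space if and only if (1.3) holds.*

*In both parts, the negative assertion holds in the single space $E_t$, where $t=p$ if $r=p$ and $t=q$ otherwise.*

*Proof.* By Lemma 2.1, this $E_t$ is a $(p,q)$-space. Part (i) follows from Theorem 3.3 and from Theorem 4.5 with $\gamma_n=n^{-1/r}$. Part (ii) follows from Theorems 3.4 and 4.5. □

For the sequence (1.4) with $c\ge0$, the terms (2.4) equal

$$\frac1{n\log n\,(\log\log n)^{c/(r-1)}}.$$

So when $p\ne q'$, this sequence is admissible for all $(p,q)$-spaces exactly when $c\le r-1$. Negative values of $c$ are covered by domination.

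When $p=q'<2$, Theorem 3.3 gives admissibility for $c<-1$, and Theorem 4.5 excludes it for $c>r-1$. We have not decided the remaining values of $c$ in that case.
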